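\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\atl}[1]{{\geq}#1\,}
\newcommand{\dep}{\mathsf{dp}}
\newcommand{\nr}{\mathsf{nr}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{The Fragments of $\mathcal{ALCQI}$ with Finite Characterisations:\\ A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite characterisation of a description logic concept is a finite set of positive and negative examples that determines the concept up to equivalence. Ten Cate, Koudijs and Ozaki studied their existence for the fragments of $\mathcal{ALCQI}$ that contain $\exists$ and $\sqcap$, and left cases open both with and without DL-Lite ontologies. We settle these cases positively and remove the restriction on the fragment. Among all $512$ sets of constructors, exactly nine are maximal with finite characterisations, and exactly four are maximal with finite characterisations under DL-Lite ontologies. For the open case without an ontology, which combines counting, inverse roles and conjunction, we show that doubly exponential size is sufficient and necessary.
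\end{abstract}

\section{Introduction}

A concept can be explained by showing objects that fall under it and objects that do not. The explanation is unambiguous if all concepts of the language that fit the examples are equivalent. A finite set of examples with this property is a \emph{finite characterisation}. Unless such sets exist, no learner can identify concepts from membership queries alone~\cite{Angluin}. Their existence depends on which constructors the language provides.

\begin{example}\label{ex:intro}
Let $C=\exists\text{Wrote}.\text{Survey}$ describe the authors of surveys. With inverse roles, the concept
\[D_j=[\exists\text{Wrote}.\exists\text{Wrote}^-.]^j\,C\qquad(j\geq1)\]
describes the people within $j$ co-authorship steps of such an author. The $D_j$ are pairwise non-equivalent, and every positive example for $C$ satisfies all of them. So positive examples cannot bound the role depth of a fitting concept. Still, one negative example refutes all the $D_j$: a person whose only paper is not a survey, but was written jointly with the author of one. Can this always be done with finitely many examples if concepts may also count?
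\end{example}

Ten Cate, Koudijs and Ozaki~\cite{CKO} considered the languages $\lang{\Ob}$ generated by subsets $\Ob$ of
\[\Ob_{\rm all}=\{\forall,\exists,\geq,-,\sqcap,\sqcup,\top,\bot,\neg\}.\]
Their main theorem decides whether $\lang{\Ob}$ admits finite characterisations whenever $\{\exists,\sqcap\}\subseteq\Ob$, with the exception of $\{\exists,\geq,-,\sqcap\}$ and $\{\exists,\geq,-,\sqcap,\top\}$. Our first result has neither the hypothesis nor the exception.

\begin{theorem}\label{thm:one}
Let $\Ob\subseteq\Ob_{\rm all}$. Then $\lang{\Ob}$ admits finite characterisations if and only if $\Ob$ is contained in one of the following pairwise incomparable sets:
\[
\begin{array}{lll}
\Ob_1=\{-,\sqcap,\sqcup,\top,\bot,\neg\}&\Ob_2=\{\exists,-,\sqcap,\sqcup,\top,\bot\}&\Ob_3=\{\forall,-,\sqcap,\sqcup,\top,\bot\}\\[2pt]
\Ob_4=\{\forall,\exists,\sqcap,\sqcup\}&\Ob_5=\{\forall,\exists,\geq,\sqcap,\top\}&\Ob_6=\{\forall,\exists,\sqcup,\bot\}\\[2pt]
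\Ob_7=\{\exists,\geq,-,\sqcap,\top\}&\Ob_8=\{\forall,\exists,\geq,-,\neg\}&\Ob_9=\{\forall,\exists,\top,\bot,\neg\}.
\end{array}
\]
\end{theorem}

The positive results for $\Ob_1,\dots,\Ob_6$ are trivial, known, or dual to known ones, and the result for $\Ob_9$ is known for a single role. Those for $\Ob_7$ and $\Ob_8$ are new. The first answers the question left open in~\cite{CKO}. The second shows that universal restrictions, counting, inverse roles and negation can all be combined, as long as binary connectives and constants are absent.

Our second result concerns the size of the characterisations for $\Ob_7$. It shows that inverse roles cost exactly one exponential.

\begin{theorem}\label{thm:two}
Let $\{\geq,\sqcap\}\subseteq\Ob\subseteq\Ob_7$, and let $n$ be the size of the input concept plus the size of the signature.
\begin{enumerate}
\item If $-\in\Ob$, then finite characterisations for $\lang{\Ob}$ can be computed in time $2^{2^{O(n^2)}}$. In the worst case they need $2^{2^{\Omega(n)}}$ examples, even over a fixed signature and with all numbers at most~$2$.
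\item If $-\notin\Ob$, then they can be computed in time $2^{n^{O(1)}}$.
\end{enumerate}
\end{theorem}

For the languages in the second item, \cite{CKO} gave a doubly exponential upper bound and an exponential lower bound.

Finally, we treat the setting in which all examples must satisfy a DL-Lite ontology.

\begin{theorem}\label{thm:three}
Let $\Ob\subseteq\Ob_{\rm all}$. Then $\lang{\Ob}$ admits finite characterisations under all DL-Lite ontologies if and only if $\Ob$ is contained in one of
\[\Ob_1,\qquad\{\exists,\sqcap,\sqcup,\top,\bot\},\qquad\{\forall,\sqcup,\top,\bot\},\qquad\Ob_9.\]
One fixed ontology witnesses all the negative cases.
\end{theorem}

This covers the sets between $\{\exists,\sqcap,\sqcup\}$ and $\{\exists,\sqcap,\sqcup,\top,\bot\}$, which were left open in~\cite[Thm.~1.3]{CKO}.

\paragraph{Outline}
Section~\ref{sec:defs} fixes notation. Sections~\ref{sec:without} and~\ref{sec:with} state the individual results without and with ontologies and explain the ideas behind them. Section~\ref{sec:disc} discusses consequences. Full proofs are in the appendix.

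\paragraph{Related Work}
Finite characterisations are the teaching sets of learning theory~\cite{GK}. They have been studied for schema mappings~\cite{ACKT}, for conjunctive queries and $\mathcal{ELI}$~\cite{CD}, and for fragments of modal logic~\cite{CK}. The closest work is~\cite{CKO}, whose framework we use and whose results we cite by their numbers in the arXiv version. Since then, Bezhanishvili et al.~\cite{BCGM} have treated further fragments of basic modal logic, among them the one-role version of $\lang{\Ob_9}$. Those fragments have neither counting nor inverse roles. Funk, Hosemann and Lutz~\cite{FHL} characterise ontologies instead of concepts. Funk, Jung and Lutz~\cite{FJL} characterise $\mathcal{ELI}$ concepts under DL-Lite ontologies by ABoxes, a different notion of example.

Unravelling, filtration and the adjunction between $\exists R$ and $\forall R^-$ are standard tools of modal logic~\cite{BRV}. The proof for $\Ob_8$ uses the trees that Munn~\cite{Munn} introduced for free inverse semigroups. Other borrowed ideas are credited where they occur.

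\section{Basic Definitions and Framework}\label{sec:defs}

\paragraph{Concept Languages}
A \emph{signature} $\Sigma$ is a finite set of concept names and role names. A \emph{role} $S$ is a role name $R$ or its inverse $R^-$, and $\overline S$ denotes the inverse of $S$. Concepts are built from concept names by
\[\top,\quad\bot,\quad\neg C,\quad C\sqcap D,\quad C\sqcup D,\quad\exists S.C,\quad\forall S.C,\quad\atl kS.C\quad(k\geq1).\]
The language $\lang{\Ob}$ uses only the constructors in $\Ob$, where $-$ permits inverse roles. We identify $\exists S$ with $\atl1S$. A \emph{literal} is a concept name or its negation. We write $[\exists S.]^m$ and $[\forall S.]^m$ for $m$-fold repetition. The size $|C|$ is the number of symbols of $C$, with numbers written in binary. Its role depth is $\dep(C)$, and $\nr(C)$ is the largest number in $C$, or $1$ if there is none.

\paragraph{Semantics}
Interpretations $\I$ and extensions $C^\I$ are defined as usual. We call $e$ an \emph{$S$-neighbour} of $d$ if $(d,e)\in S^\I$. Thus $\atl kS.C$ holds at the elements with at least $k$ $S$-neighbours in $C^\I$. The \emph{clique} $\mathcal K_N$ has $N$ elements, and interprets every concept name as the whole domain and every role as the total relation.

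\paragraph{Ontology Language}
The \emph{basic concepts} are the concept names and the concepts $\exists S$, short for $\exists S.\top$. A \emph{DL-Lite ontology} $\ont$ is a finite set of inclusions $B\sqsubseteq B'$ and $B\sqsubseteq\neg B'$ with $B,B'$ basic. We write $C\equiv_\ont D$ if $C^\I=D^\I$ in all models $\I$ of $\ont$.

\paragraph{Labelled Examples and Finite Characterisations}
An \emph{example} under $\ont$ is a pair $(\I,d)$, where $\I$ is a finite model of $\ont$ and $d$ is an element of $\I$. A concept \emph{fits} a pair $(E^+,E^-)$ of finite sets of examples if it is true in all members of $E^+$ and false in all members of $E^-$. The pair is a \emph{finite characterisation} of $C$, with respect to a language $\mathcal L$ and a signature $\Sigma$, if $C$ fits it and $C\equiv_\ont D$ for every fitting $\mathcal L$-concept $D$ over $\Sigma$. The language \emph{admits finite characterisations under $\ont$} if, for each $\Sigma$, all its concepts over $\Sigma$ have one. When no ontology is mentioned, $\ont$ is empty.

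A characterisation over a signature yields one over every smaller signature. We therefore fix $\Sigma$ and assume that it contains a concept name and all symbols of $\ont$. If a language admits finite characterisations, then so does every language whose concepts it can express.

The following way of finishing a construction comes from~\cite{CKO}.

\begin{lemma}\label{lem:tests}
Let $\ont$ be a DL-Lite ontology and $C\in\lang{\Ob}$. Suppose that $\I_1,\dots,\I_r$ are finite models of $\ont$, and that the concepts $D\in\lang{\Ob}$ with $D^{\I_j}=C^{\I_j}$ for all $j$ lie in finitely many $\equiv_\ont$-classes. Then $C$ has a finite characterisation.
\end{lemma}
\begin{proof}
Label all elements of all $\I_j$ according to $C$. By~\cite[Thm.~2.1]{CKO}, two $\mathcal{ALCQI}$ concepts that are not equivalent under $\ont$ differ in a finite model of $\ont$. So each of the remaining classes, other than that of $C$, can be excluded by one more example.
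\end{proof}

\section{Finite Characterisations without Ontology}\label{sec:without}

We build on the following results.

\begin{theorem}[{\cite[Thms.~3.1, 3.3 and 3.12]{CKO}, partly due to \cite{ACKT,CK}}]\label{thm:known}\leavevmode
\begin{enumerate}
\item $\lang{\Ob_2}$, $\lang{\Ob_4}$ and $\lang{\Ob_5}$ admit finite characterisations.
\item $\lang{\geq,\sqcup}$, $\lang{\geq,\bot}$, $\lang{\forall,\exists,-,\sqcap}$ and $\lang{\forall,\exists,\sqcap,\bot}$ do not.
\end{enumerate}
\end{theorem}

If ${\geq}\notin\Ob$, the \emph{dual} of $\Ob$ is obtained by swapping $\forall$ with $\exists$, $\sqcap$ with $\sqcup$, and $\top$ with $\bot$. A characterisation of a concept becomes one of its dual when we complement all concept names and exchange $E^+$ with $E^-$. Without an ontology, dual languages therefore behave alike.

\subsection{Finite Characterisations for $\lang{\exists,\geq,-,\sqcap,\top}$}

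The construction for $\Ob_5$ in~\cite{CKO} bounds the numbers and the role depth of fitting concepts by positive examples. By Example~\ref{ex:intro}, with inverse roles only the numbers can be bounded in this way. This turns out to be enough.

\begin{proposition}\label{prop:neg}
Let $C\in\lang{\Ob_7}$ and $n=|C|+|\Sigma|$. In time $2^{2^{O(n^2)}}$ one can compute a set of negative examples for $C$ such that every $D\in\lang{\Ob_7}$ with $\nr(D)\leq\nr(C)$ and $\not\models D\sqsubseteq C$ is true in one of them.
\end{proposition}

In a tree that falsifies $C$, a node has only boundedly many children that count towards a number restriction of $C$ that is false there. We record these children exactly, and add $\nr(C)$ copies of every child that does not count. At depth $\dep(C)$ we attach a clique, which satisfies whatever remains of $D$. Together with all small positive examples, this gives a characterisation.

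\begin{theorem}\label{thm:upper}
$\lang{\Ob_7}$ admits finite characterisations, computable in time $2^{2^{O(n^2)}}$.
\end{theorem}

Without inverse roles, the $k$ witnesses for $\atl kR.C$ in a positive example can be taken to be copies of each other. This saves one exponential.

\begin{theorem}\label{thm:noinv}
Finite characterisations for $\lang{\exists,\geq,\sqcap,\top}$ can be computed in time $2^{n^{O(1)}}$.
\end{theorem}

\subsection{Finite Characterisations for $\lang{\forall,\exists,\geq,-,\neg}$}

\begin{theorem}\label{thm:unary}
$\lang{\Ob_8}$ admits finite characterisations.
\end{theorem}

A concept of this language is a word of quantifiers applied to a literal. Examples cannot bound the length of the word, since $\exists R.\forall R^-.\exists R.C$ is equivalent to $\exists R.C$. We read the word as a walk in a free group in which $\forall\overline S$ is the inverse of $\exists S$. One family of examples bounds how many quantifiers count beyond~$1$. A second confines the walk to a finite tree. A third bounds how often the walk alternates between two edges with a common head or a common tail. The word then splits into boundedly many walks on directed paths, and each of these is equivalent to a short one.

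\subsection{Negative Results}

Theorem~\ref{thm:one} needs one obstruction beyond those in Theorem~\ref{thm:known}. It is a variant of the height arguments of~\cite{CK,CKO}.

\begin{proposition}\label{prop:bot}
$\lang{\forall,\exists,-,\bot}$ does not admit finite characterisations.
\end{proposition}

Next, the double exponential in Theorem~\ref{thm:upper} is unavoidable.

\begin{theorem}\label{thm:lower}
There are concepts $C_n\in\lang{\geq,-,\sqcap}$ for $n\geq2$, over a fixed signature, with $|C_n|=O(n)$ and $\nr(C_n)=2$, such that every finite characterisation of $C_n$ with respect to $\lang{\geq,-,\sqcap}$ has at least $2^{2^{n-2}}$ positive examples.
\end{theorem}

As in~\cite[Thm.~3.14]{CKO}, we start from the choice between one and two witnesses for a pair of existential restrictions. We place this choice at all leaves of a binary tree of depth $n$. To address the outcomes one at a time we need disjunctions. A remark in the appendix of~\cite{CKO} shows that inverse roles allow a case distinction, and we extend it to a simulation of disjunctions of any length.

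\section{Finite Characterisations with Ontologies}\label{sec:with}

Fix a DL-Lite ontology $\ont$. Complementing concept names does not preserve its models, so duality is no longer available.

\subsection{Three Languages that Admit Finite Characterisations under DL-Lite Ontologies}

\begin{theorem}\label{thm:ontpos}
$\lang{\exists,\sqcap,\sqcup,\top,\bot}$, $\lang{\forall,\sqcup,\top,\bot}$ and $\lang{\Ob_9}$ admit finite characterisations under $\ont$.
\end{theorem}

For the first language we combine the canonical models of~\cite{CKO} with a filtration. For the other two we build one finite structure that can be attached at the end of an $R$-edge in finitely many ways. Every concept of the relevant form that can fail at the end of an $R$-edge fails for one of these attachments (Lemma~\ref{lem:generic}).

\subsection{Negative Results}

\begin{theorem}\label{thm:ontneg}
Let $\ont^*=\{Z\sqsubseteq\neg Z,\ A\sqsubseteq\neg B,\ \exists R^-\sqsubseteq\exists R,\ \exists R\sqsubseteq P,\ \exists T^-\sqsubseteq P\}$. None of
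\[\lang{\geq},\qquad\lang{\exists,-},\qquad\lang{\forall,-},\qquad\lang{\forall,\sqcap},\qquad\lang{\forall,\exists,\sqcup}\]
admits finite characterisations under $\ont^*$.
\end{theorem}

The argument for $\lang{\geq}$ is that of~\cite[Thm.~4.6]{CKO}. The two cases with inverse roles adapt~\cite[Thm.~4.7]{CKO}, and the last case is again a height argument. The failure of $\lang{\forall,\sqcap}$ has a different cause, namely the disjointness of $A$ and $B$. Its dual $\lang{\exists,\sqcup}$ is covered by Theorem~\ref{thm:ontpos}.

\section{Summary and Discussion}\label{sec:disc}

Theorems~\ref{thm:one} and~\ref{thm:three} decide the existence of finite characterisations for every subset of $\Ob_{\rm all}$, with and without DL-Lite ontologies.

\paragraph{Repercussions for Exact Learnability}
As observed in~\cite{CKO}, the membership queries of a successful learner form a characterisation of the target. Conversely, a learner can go through the concepts in order of size and query a characterisation of each. By Theorem~\ref{thm:two}, $\lang{\Ob_7}$ is therefore exactly learnable with membership queries, and doubly exponentially many queries are necessary and sufficient. Without inverse roles, exponentially many suffice.

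\paragraph{Open questions}
We have not determined the top exponent in the first item of Theorem~\ref{thm:two}, which lies between $\Omega(n)$ and $O(n^2)$. Theorems~\ref{thm:unary} and~\ref{thm:ontpos} assert existence only, and the optimal sizes remain open. In particular, we do not know whether $\lang{\forall,\exists,-}$ has characterisations of polynomial size.

\appendix

\section{Proofs of Section~\ref{sec:without}}

\subsection{Upper Bounds with Counting and Conjunction}

The first lemma adapts~\cite[Lemmas~3.6 and~3.7]{CKO} to inverse roles.

\begin{lemma}\label{lem:small}
If $C,D\in\lang{\Ob_7}$ and $\not\models C\sqsubseteq D$, then some example with at most $2^{|C|}$ elements satisfies $C$ and falsifies $D$.
\end{lemma}
\begin{proof}
Concepts of $\lang{\Ob_7}$ stay true when elements and edges are added. So it suffices to show that every $d\in C^\I$ satisfies $C$ in an induced sub-interpretation with at most $2^{|C|}$ elements. For a concept name or $\top$, take $\{d\}$. For a conjunction, take the union of the sets for the two conjuncts. For $C=\atl kS.C'$, take $d$ and the sets for $k$ witnesses. These are at most $1+k2^{|C'|}\leq(k+1)2^{|C'|}\leq2^{|C|}$ elements.
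\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
Let $h=\dep(C)$ and $N=\nr(C)$. Let $\cl$ consist of $\top$, the concept names in $\Sigma$, and the subconcepts of $C$. Let $M$ be the sum of the numbers $k$ over all $\atl kS.E\in\cl$. Then $M,N\leq2^n$.

A \emph{label} is a set $t\subseteq\cl$ that contains $\top$, and that contains a conjunction from $\cl$ whenever it contains both conjuncts. For a role $S$ and labels $t,t'$, we say that $t$ \emph{counts} $(S,t')$ if there is some $\atl kS.E\in\cl\setminus t$ with $E\in t'$.

\step{Profiles.}
We define profiles of level $i=h,h-1,\dots,0$. A \emph{profile} $\pi$ of level $i$ consists of
\begin{itemize}
\item a label $t_\pi$;
\item if $i>0$, a role $S_\pi$ and a label $p_\pi$, which describe the edge from the parent and the parent;
\item if $i<h$, a list of at most $M$ profiles $\rho$ of level $i+1$ with $p_\rho=t_\pi$, repetitions allowed.
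\end{itemize}
If $i<h$, we require for every $\atl kS.E\in\cl\setminus t_\pi$ that
\begin{equation}\label{eq:count}
\#\{\text{entries $\rho$ of the list}: S_\rho=S,\ E\in t_\rho\}+\varepsilon<k,
\end{equation}
where $\varepsilon=1$ if $i>0$, $S=\overline{S_\pi}$ and $E\in p_\pi$, and $\varepsilon=0$ otherwise. A profile $\rho$ of level $i+1$ is \emph{free below} $\pi$ if $p_\rho=t_\pi$ and $t_\pi$ does not count $(S_\rho,t_\rho)$.

\step{The examples.}
For a profile $\pi$ of level $0$, build $\mathcal U_\pi$ as follows. Start from a root with profile $\pi$. A node whose profile $\sigma$ has level less than $h$ gets one child for each entry of the list of $\sigma$, and $N$ further children for each profile that is free below $\sigma$. A child with profile $\rho$ is joined to its parent by a single edge, which makes it an $S_\rho$-neighbour of the parent. A node with profile $\sigma$ satisfies exactly the concept names in $t_\sigma$. Finally, add a copy of $\mathcal K_N$, and join each node of level $h$ to each of its elements by all roles.

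We claim that if $E\in\cl$ has $\dep(E)\leq h-i$ and holds at a node with profile $\sigma$ of level $i$, then $E\in t_\sigma$. We use induction on $E$. Concept names, $\top$ and conjunctions are immediate. Let $E=\atl kS.E'$. Then $i<h$, so the $k$ witnesses are tree nodes of level at most $i+1$. By induction, their labels contain $E'$. If $E\notin t_\sigma$, then none of them is a free child. Each is thus the parent or the child for a list entry, which contradicts~\eqref{eq:count}.

Hence the roots of the $\mathcal U_\pi$ with $C\notin t_\pi$ are negative examples for $C$. We output all of them.

\step{Every $D$ is covered.}
Let $\nr(D)\leq N$ and $d\in(D\sqcap\neg C)^\I$. Unravel $\I$ into the tree of all walks $d_0S_1d_1\cdots S_md_m$ from $d_0=d$ in which $(S_{j+1},d_{j+1})\neq(\overline{S_j},d_{j-1})$ for all $j$. For every role $S$, taking last elements maps the $S$-neighbours of a node bijectively onto the $S$-neighbours of its last element. So the root of the tree satisfies $D\sqcap\neg C$.

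Assign a profile to each node $v$ of depth at most $h$, starting at depth $h$. Its label $t(v)$ is the set of members of $\cl$ that are true at $v$. Its role and parent label are the actual ones. Its list has one entry for each child $v'$, joined by a role $S$, such that $t(v)$ counts $(S,t(v'))$; this entry is the profile of $v'$. A restriction $\atl kS.E$ that is false at $v$ has fewer than $k$ witnesses. Hence the list has at most $M$ entries and~\eqref{eq:count} holds. If $v$ has depth less than $h$, the profiles of its other children are free below the profile of $v$. Let $\pi$ be the profile of the root, so that $C\notin t_\pi$.

Say that a node $x$ of $\mathcal U_\pi$ \emph{matches} $v$ if the paths from the roots to $x$ and to $v$ carry the same sequence of profiles. We show by induction that every $D'\in\lang{\Ob_7}$ with $\nr(D')\leq N$ that holds at $v$ also holds at each $x$ matching $v$. Only $D'=\atl kS.D''$ needs an argument. If $v$ has depth $h$, use $k$ elements of the clique as witnesses; they satisfy $D''$ because $\nr(D'')\leq N$. Otherwise take $k$ witnesses at $v$ and map them as follows. The parent of $v$ goes to the parent of $x$. A listed child goes to the child of $x$ for its entry. The other children go to distinct free children of $x$ with the same profiles, which is possible since $k\leq N$. The images are $k$ distinct $S$-neighbours of $x$ that match the witnesses, so they satisfy $D''$. In particular, $D$ holds at the root of $\mathcal U_\pi$.

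\step{Size.}
Let $P_i$ be the number of profiles of level $i$ when~\eqref{eq:count} is ignored. Then $P_h\leq2^{O(n)}$ and $P_i\leq2^{O(n)}(P_{i+1}+1)^M$. Since $M\leq2^n$ and $h\leq n$, this gives $\log P_i\leq2^{O(n^2)}$. Each tree has depth at most $n$, and each node has at most $M+N\max_iP_i$ children. So all profiles can be listed, and all examples built, in time $2^{2^{O(n^2)}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $E^-$ be given by Proposition~\ref{prop:neg}. Let $E^+$ consist of the positive examples for $C$ whose domain is a subset of $\{1,\dots,2^{|C|}\}$. There are $2^{2^{O(n)}}$ of them, and one is a copy of $\mathcal K_N$ for $N=\nr(C)$.

Suppose that $D\in\lang{\Ob_7}$ fits. Then $\models C\sqsubseteq D$ by Lemma~\ref{lem:small}. As $D$ is true in $\mathcal K_N$, each of its subconcepts is true at some element of $\mathcal K_N$, and so $\nr(D)\leq N$. Proposition~\ref{prop:neg} now gives $\models D\sqsubseteq C$.
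\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noinv}]
All concepts in this proof are in $\lang{\geq,\sqcap,\top}$. We first define a non-empty set $\mathcal P(C)$ of positive examples for $C$ such that every $D$ with $\not\models C\sqsubseteq D$ fails in one of them. The examples are a uniform version of the countermodels behind~\cite[Thm.~3.4]{CKO}.

Write $C=\bigsqcap_jA_j\sqcap\bigsqcap_{i=1}^m\atl{k_i}R_i.C_i$ and let $N=\nr(C)$. The set $\mathcal P(C)$ has one member for each choice of a threshold $t\in\{0,k_1,\dots,k_m\}$ and of examples $e_i\in\mathcal P(C_i)$. Its root satisfies exactly the names $A_j$. For each $i$ with $k_i>t$, the root has $R_i$-edges to the roots of $k_i$ disjoint copies of $e_i$. For every role name it also has edges to $t$ elements of a copy of $\mathcal K_N$. These $t$ elements witness the conjuncts with $k_i\leq t$, so the root satisfies $C$.

If $\not\models C\sqsubseteq D$, then $C$ fails to imply some conjunct of $D$. If this conjunct is a concept name, it is false in all members of $\mathcal P(C)$. If it is $\atl kR.D'$, let $t$ be the largest threshold below $k$. Each $i$ with $R_i=R$ and $k_i>t$ has $k_i\geq k$, and hence $\not\models C_i\sqsubseteq D'$. By induction we can choose $e_i$ to falsify $D'$ for all these $i$. Then at most $t<k$ of the $R$-successors of the root satisfy $D'$.

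We have $|\mathcal P(C)|\leq(m+1)\prod_i|\mathcal P(C_i)|$, so $|\mathcal P(C)|\leq2^{|C|}$. By the count in Lemma~\ref{lem:small}, each member has at most $(N+1)2^{|C|}$ elements.

By~\cite[Thm.~3.9]{CKO}, one can compute in polynomial time a \emph{frontier} of $C$: a set of concepts strictly weaker than $C$ such that every concept strictly weaker than $C$ is implied by one of them. For each $C'$ in the frontier, put into $E^-$ a member of $\mathcal P(C')$ that falsifies $C$. Let $E^+=\mathcal P(C)$. A fitting concept is implied by $C$ and is not strictly weaker, so it is equivalent to $C$.
\end{proof}

\subsection{Words of Quantifiers}

\begin{proof}[Proof of Theorem~\ref{thm:unary}]
We use \emph{letters} $\Diamond^k_S$ and $\Box^k_S$, of \emph{grade} $k\geq1$, which act from the right on subsets of an interpretation. The set $X\Diamond^k_S$ consists of the elements with at least $k$ $S$-neighbours in $X$. The set $X\Box^k_S$ consists of the elements with fewer than $k$ $S$-neighbours outside $X$. All letters are monotone. After pushing negations inwards, each concept of $\lang{\Ob_8}$ has the form $\ell w$, where $\ell$ is a literal and the word $w$ lists the quantifiers from the innermost to the outermost.

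Fix $C=\ell w$. In this proof $n$ is the length of $w$, and $K\geq2$ is a bound on its grades. We describe finitely many finite interpretations, depending only on $C$ and $\Sigma$. In each we specify the extension of $\ell$, and leave the concept names not occurring in $\ell$ empty. Let $\ell'u$ be any concept with the same extension as $C$ in all of them. By Lemma~\ref{lem:tests}, it suffices to confine $\ell'u$ to finitely many equivalence classes.

\step{Step 1: $\ell'=\ell$, and all grades in $u$ are at most $K$.}
Take two interpretations with $K$ elements and all roles total. Let $\ell$ be empty in one and the whole domain in the other. A letter of grade at most $K$ fixes both sets, and a letter of larger grade is a constant map. So $C$ has different extensions in the two interpretations. Therefore $u$ has no grade above $K$, and $\ell'$ has the same extension as $\ell$ in both. This forces $\ell'=\ell$.

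From now on, all letters have grade at most $K$. In the remaining interpretations every element has at least $K$ neighbours for every role, so all letters fix the empty set and the whole domain.

\step{Step 2: $u$ has at most $n$ letters of grade at least $2$.}
Fix a role $S$. Take disjoint levels $\Delta_1,\dots,\Delta_{2n+2}$, each with at least $K$ elements, and make all roles total within each level. Add $S$-edges from $\Delta_{p+1}$ to $\Delta_p$ for all $p$. We use three variants, with level sizes chosen to suit, in which these edges form
\begin{enumerate}
\item[(a)] the total relation;
\item[(b)] a $K$-to-one function from $\Delta_{p+1}$ onto $\Delta_p$;
\item[(c)] the converse of a $K$-to-one function from $\Delta_p$ onto $\Delta_{p+1}$.
\end{enumerate}
Let $X_c=\Delta_1\cup\dots\cup\Delta_c$, and interpret $\ell$ as $X_{n+1}$. Suppose that $0<c<2n+2$. In (a) we have $X_c\Diamond^k_S=X_{c+1}$ and $X_c\Box^k_{\overline S}=X_{c-1}$, and all other letters fix $X_c$. Variant (b) differs from (a) only in that $\Diamond^k_S$ fixes $X_c$ for $k\geq2$. Variant (c) differs from (a) only in that $\Box^k_{\overline S}$ fixes $X_c$ for $k\geq2$.

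The word $w$ is too short to reach $X_0$ or $X_{2n+2}$. These two sets are fixed by all letters, so $u$ does not reach them either. In each variant, $u$ and $w$ thus shift the index by the same total amount. Subtracting the shift in (b) from that in (a) shows that $u$ and $w$ have equally many letters $\Diamond^k_S$ with $k\geq2$. Variant (c) gives the same for $\Box^k_{\overline S}$. Now sum over all roles $S$.

\step{Step 3: separating a role from its inverse.}
A \emph{system} is a finite set $V$ with a binary relation $\to_S$ for each role $S$. No connection between $\to_S$ and $\to_{\overline S}$ is assumed. Letters act on subsets $Y\subseteq V$, regardless of their grade, by
\[Y*\Diamond^k_S=\{y: x\to_Sy\text{ for some }x\in Y\},\qquad Y*\Box^k_{\overline S}=\{x: y\in Y\text{ whenever }x\to_Sy\}.\]
For any system and any $Y_0\subseteq V$, we give an interpretation that enforces $Y_0*u=Y_0*w$.

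Extend $V$ by two points $\mathsf t$ and $\mathsf f$, each related by every $\to_S$ to itself only. Take the domain $\{0,\dots,2n\}\times(V\cup\{\mathsf t,\mathsf f\})$. The $S$-neighbours of $(p,y)$ are
\[\text{all }(p,x),\qquad\text{all }(p-1,x)\text{ with }x\to_Sy,\qquad\text{all }(p+1,z)\text{ with }y\to_{\overline S}z.\]
This makes $\overline S$ the converse of $S$. Now replace each element by $K$ copies, and each edge by all edges between the copies of its ends. Grades are then irrelevant on sets that contain all or none of the copies of each element, and we suppress the copies in the notation.

For $Y\subseteq V$, let $[p,Y]$ consist of all levels below $p$ together with $\{p\}\times(Y\cup\{\mathsf t\})$. This set contains $(p,\mathsf t)$ and omits $(p,\mathsf f)$. It follows that
\[[p,Y]\Diamond^k_S=[p+1,Y*\Diamond^k_S]\quad(p<2n),\qquad[p,Y]\Box^k_{\overline S}=[p-1,Y*\Box^k_{\overline S}]\quad(p>0).\]
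In the two excluded cases the result is the whole domain and the empty set, respectively. Interpret $\ell$ as $[n,Y_0]$. The extension of $C$ has the form $[p,Y_0*w]$, which is neither empty nor the whole domain. So $u$ never meets an excluded case, and it yields a set $[p',Y_0*u]$. The two sets are equal, and hence $Y_0*u=Y_0*w$.

\step{Step 4: $u$ stays in a finite tree.}
Consider the free group with one generator $x_S$ for each role $S$; in particular, $x_S$ and $x_{\overline S}$ are independent. Its Cayley graph, with edges $g\to gx_S$, is an oriented tree. A word traces a walk from the identity $1$ in this tree: $\Diamond^k_S$ crosses an $x_S$-edge forwards, and $\Box^k_{\overline S}$ crosses an $x_S$-edge backwards. Let $\Gamma$ be the subtree traced by $w$, its Munn tree. It has at most $n$ edges.

Regard $\Gamma$ as a system in which $\to_S$ consists of the $x_S$-edges. Each $\to_S$ is a partial injection. Suppose that $Y\subseteq Y'$ and $Y'\setminus Y=\{g\}$, and apply a letter to both sets. If the letter leads from $g$ to $g'$ inside $\Gamma$, the new difference is $\{g'\}$. Otherwise the two sets become equal. Hence $\{1\}*v\neq\emptyset*v$ if and only if the walk of $v$ stays in $\Gamma$. We apply Step~3 with $Y_0=\{1\}$ and with $Y_0=\emptyset$, and conclude that the walk of $u$ stays in $\Gamma$.

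\step{Step 5: $u$ makes few switches.}
A \emph{fork} is a pair of distinct edges $e_1,e_2$ of $\Gamma$ with a common tail or a common head. List in order the steps of a walk that cross $e_1$ or $e_2$. Such a step is a \emph{switch} of the fork if the previous step in the list crosses the other edge. Since $\Gamma$ is a tree, a switch always leads away from the common vertex. So the switches of a fork are either all forward steps or all backward steps. We show that $u$ has at most $n+1$ switches of each fork.

On $J=\{1,\dots,4n+4\}$, let $\sim_{e_1}$ have the classes $\{1,2\},\{3,4\},\dots$, and let $\sim_{e_2}$ have the classes $\{1\},\{2,3\},\dots,\{4n+4\}$. For all other edges $e$, let $\sim_e$ be equality. Define a system on $\Gamma\times J$: for each edge $e$ of $\Gamma$ from $g$ to $gx_S$, put $(g,i)\to_S(gx_S,j)$ whenever $i\sim_ej$. Apply Step~3 with $Y_0=\{1\}\times\{1,\dots,2n+2\}$.

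Follow a walk in $\Gamma$, and consider the fibre of the current set over the current vertex. Crossing $e$ forwards replaces the fibre by the union of the $\sim_e$-classes that meet it. Crossing $e$ backwards replaces it by the union of the $\sim_e$-classes contained in it. So the fibre is always a segment $\{1,\dots,c\}$, and each step changes $c$ by at most one. For $w$, and therefore also for $u$, the final value of $c$ differs from $2n+2$ by at most $n$. The values $0$ and $4n+4$ can never be left, so $u$ does not reach them.

For all other values of $c$, the segment is a union of classes of exactly one of $\sim_{e_1}$ and $\sim_{e_2}$. After a crossing of $e_i$, it is a union of $\sim_{e_i}$-classes. Thus, after the first crossing of an edge of the fork, $c$ changes exactly at the switches, each time by one and in the same direction. The first crossing changes $c$ by at most one, so there are at most $n+1$ switches.

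\step{Step 6: walks on directed paths can be shortened.}
Call two words equivalent if they act in the same way in all interpretations. Let $v$ be a word with all grades $1$ whose walk, from some starting vertex, stays on a directed path with $m$ edges. We show that $v$ is equivalent to a word with all grades $1$ and length at most $\lambda(m)$, where $\lambda(0)=0$ and $\lambda(m)=2\lambda(m-1)+m+1$.

Suppose first that $v$ leads from one end of the path to the other. A forward step followed by a backward step is a factor $\Diamond^1_S\Box^1_{\overline S}$, and a backward step followed by a forward step is a factor $\Box^1_{\overline S}\Diamond^1_S$. In every interpretation,
\[X\Box^1_{\overline S}\Diamond^1_S\ \subseteq\ X\ \subseteq\ X\Diamond^1_S\Box^1_{\overline S}.\]
Delete factors of the first kind for as long as possible. The remaining walk changes direction at most once, stays on the path and joins its ends, so it is the direct traversal $v_0$. By monotonicity, $Xv_0\subseteq Xv$ for all $X$. Deleting factors of the second kind instead also leads to $v_0$, and gives $Xv\subseteq Xv_0$. So $v$ is equivalent to $v_0$, which has length $m$.

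In general we use induction on $m$, the case $m=0$ being trivial. If $v$ misses an end of the path, the induction hypothesis applies. Otherwise let $a$ be the end that is visited first, and let $b$ be the other. The part of $v$ from the first visit to $a$ up to the last visit to $b$ is equivalent to a word of length $m$. The part before it avoids $b$, and so does the part after it once its first step is removed. This gives the bound $\lambda(m)$.

\step{Conclusion.}
Cut $u$ before every switch of every fork, and on both sides of every letter of grade at least $2$. There are at most $n^2$ forks, so by Steps~2 and~5 there are at most $n^2(n+1)+2n$ cuts. No piece crosses both edges of a fork. The edges crossed by a piece therefore form a tree with all in-degrees and out-degrees at most one, that is, a directed path. Each piece is a single letter or has all grades $1$. By Step~6, $u$ is equivalent to a word with grades at most $K$ whose length is bounded in terms of $n$. There are finitely many such words.
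\end{proof}

\subsection{Negative Results}

\begin{proof}[Proof of Proposition~\ref{prop:bot}]
The concept $D_m=[\exists R.]^m[\forall R^-.]^m[\forall R.]^{m+1}\bot$ holds at the start of an $R$-path with $m$ edges, so it is not equivalent to $\bot$. Suppose that $D_m$ holds at $d$. Then an $R$-walk of length $m$ starts at $d$, and going back along the witnessing walk shows that no $R$-walk of length $m+1$ starts at $d$. The walk therefore repeats no element. Thus $D_m$ is empty in all interpretations with at most $m$ elements. Any finite set of examples that $\bot$ fits is hence also fitted by $D_m$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use concept names $A,B,P,Q$ and role names $R,T$.

\step{Many cases.}
Define
\begin{align*}
G_0&=\exists R.(P\sqcap A)\sqcap\exists R.(P\sqcap B),&G_{i+1}&=\atl2R.G_i,\\
F_0&=\atl2R.(P\sqcap A\sqcap B),&F_{i+1}&=\atl2R.F_i.
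\end{align*}
Let $\mathcal X_0=\{\exists R.(A\sqcap B),\ \atl2R.P\}$. Let $\mathcal X_{i+1}$ consist of $\atl2R.X$ for each $X\in\mathcal X_i$, and of $\exists R.X\sqcap\exists R.Y$ for each unordered pair of distinct $X,Y\in\mathcal X_i$. The following facts hold by induction on $i$.
\begin{enumerate}
\item[(a)] Every instance of $G_i$ satisfies some member of $\mathcal X_i$.
\item[(b)] Every instance of $F_i$ satisfies all members of $\mathcal X_i$.
\item[(c)] For each $X\in\mathcal X_i$ there is a finite $R$-tree $\mathcal M_X$ whose root satisfies $G_i$ and $X$, but no other member of $\mathcal X_i$.
\end{enumerate}
For (a) with $i=0$, the two witnesses of $G_0$ are either equal or distinct. For (c) with $i=0$, take one child in $P,A,B$, or two children, in $P,A$ and in $P,B$ respectively. In the inductive steps of (a) and (b), apply the hypothesis to the two witnesses. In that of (c), give the root exactly two subtrees, namely two copies of $\mathcal M_X$, or $\mathcal M_X$ and $\mathcal M_Y$.

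The numbers $x_i=|\mathcal X_i|$ satisfy $x_{i+1}=x_i(x_i+1)/2$. Thus $x_2=6$ and $x_{i+1}/2\geq(x_i/2)^2$, which gives $x_n\geq2^{2^{n-2}}$.

\step{Simulating disjunction.}
Define
\begin{align*}
X\oplus Y&=\exists T.\big(\exists T^-.(P\sqcap X)\sqcap\exists T^-.(Q\sqcap Y)\big),\\
W&=F_n\sqcap\exists T.\exists T^-.(P\sqcap Q\sqcap F_n),\\
C_n&=G_n\sqcap P\sqcap Q\sqcap\exists T.\exists T^-.(P\sqcap W)\sqcap\exists T.\exists T^-.(Q\sqcap W).
\end{align*}
Then $|C_n|=O(n)$. A \emph{sum} is a concept built with $\oplus$ from one or more members of $\mathcal X_n$, which we call its \emph{summands}.

First, every instance of $W$ satisfies every sum. To see this, let $z$ satisfy $P\sqcap Q\sqcap F_n$ and have a $T$-successor. Then $z$ satisfies every sum, by (b) and induction, because $z$ can itself witness both $\exists T^-$ restrictions. An instance of $W$ satisfies the members of $\mathcal X_n$ by (b). It shares a $T$-successor with some such $z$, so it also satisfies all sums of the form $X\oplus Y$.

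Second, an instance $d$ of $C_n$ that satisfies a summand also satisfies the sum. Indeed, let $X,Y$ be sums and suppose that $d$ satisfies $X$. Then $d$ satisfies $P\sqcap X$ and shares a $T$-successor with an instance of $Q\sqcap W$, which satisfies $Q\sqcap Y$. So $d$ satisfies $X\oplus Y$. The case in which $d$ satisfies $Y$ is symmetric, and the claim follows by induction.

For $X\in\mathcal X_n$, let $D_X$ be a sum whose summands are exactly the members of $\mathcal X_n\setminus\{X\}$. By (a) and the second observation, \emph{an instance of $C_n$ falsifies at most one of the $D_X$}.

\step{Each $D_X$ can be falsified.}
Put the root $r$ of $\mathcal M_X$ into $P$ and $Q$, and give it two new $T$-successors $w_P$ and $w_Q$. Give $w_P$ exactly one further $T$-predecessor, which satisfies $P$ but not $Q$. Give $w_Q$ exactly one further $T$-predecessor, which satisfies $Q$ but not $P$. Make $W$ true at these two predecessors, using fresh witnesses throughout. Then $r$ satisfies $C_n$, and $X$ is still the only member of $\mathcal X_n$ that is true at $r$.

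Suppose that $Y\oplus Y'$ holds at $r$. If the witness is $w_P$, then $r$ satisfies $Y'$, because $r$ is the only $T$-predecessor of $w_P$ in $Q$. If the witness is $w_Q$, then likewise $r$ satisfies $Y$. So a sum holds at $r$ only if one of its summands does. Hence $D_X$ fails at $r$.

It follows that $C_n\sqcap D_X$ is not equivalent to $C_n$. A characterisation of $C_n$ can exclude it only by a positive example that falsifies $D_X$. Each positive example does this for at most one $X$, so at least $x_n$ of them are needed.
\end{proof}

\section{Proofs of Section~\ref{sec:with}}

The \emph{type} of an element is the set of basic concepts over $\Sigma$ that are true at it. By a type we always mean one that is realised in a model of $\ont$. A role name $R$ is \emph{live} if $\exists R^-$ belongs to some type, or equivalently if $\exists R$ does. Let $\mathcal T_R$ be the set of types that contain $\exists R^-$.

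A \emph{typed graph} is a finite graph with a type at each node and role names on its edges, subject to two conditions. Every $R$-edge leads from a node whose type contains $\exists R$ to a node whose type contains $\exists R^-$. Every node whose type contains $\exists R$ has an outgoing $R$-edge. Concept names are interpreted according to the types.

A typed graph extends to a finite model of $\ont$ as follows. Add one new node for each type $t$. Whenever $\exists R\in t$, give this node $R$-edges to all old and new nodes whose type contains $\exists R^-$. Every node now realises exactly its type, so $\ont$ holds. Old nodes have received no outgoing edges, so concepts without inverse roles keep their truth values there. For such concepts we may therefore use typed graphs in place of finite models.

A \emph{selector} $s$ chooses a type $s(R)\in\mathcal T_R$ for each live $R$. Let $\mathcal H$ be the typed graph with a node $(s,R)$ of type $s(R)$ for each selector $s$ and each live $R$, and with the following edges for each $\exists R'\in s(R)$, where $R'$ is a role name.
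\begin{itemize}
\item If all types in $\mathcal T_R$ contain $\exists R'$, then the only $R'$-successor of $(s,R)$ is $(s,R')$.
\item Otherwise its $R'$-successors are the nodes $(s',R')$ for all selectors $s'$.
\end{itemize}

\begin{lemma}\label{lem:generic}
Let $D$ be built from literals by $\top,\bot,\sqcap,\exists,\forall$, without inverse roles, and let $R$ be live. If $D$ holds in $\mathcal H$ at $(s,R)$ for all $s$, then $\ont\models\exists R^-\sqsubseteq D$.
\end{lemma}
\begin{proof}
We use induction on $D$. Every member of $\mathcal T_R$ equals $s(R)$ for some $s$, which settles literals and constants. Conjunction is immediate.

Let $D=\exists R'.D'$. Then all types in $\mathcal T_R$ contain $\exists R'$. So the only $R'$-successor of $(s,R)$ is $(s,R')$, and $D'$ holds at $(s,R')$ for all $s$. Thus $\ont$ entails $\exists R^-\sqsubseteq\exists R'$ and, by induction, $\exists R'^-\sqsubseteq D'$. The claim follows.

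Let $D=\forall R'.D'$. If no type in $\mathcal T_R$ contains $\exists R'$, the claim is trivial. Otherwise, in both cases of the definition, each node $(s',R')$ is an $R'$-successor of some $(s,R)$. By induction $\ont\models\exists R'^-\sqsubseteq D'$, and the claim follows again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ontpos}]\leavevmode
\step{The language $\lang{\Ob_9}$.}
Each of its concepts is equivalent to a string of quantifiers followed by a literal or a constant. Let $h=\dep(C)$, and fix a selector $s_0$. Consider a sequence $R_0,\dots,R_h$ of role names that labels a walk in some model of $\ont$. Fix such a walk, and let $t_0,\dots,t_h$ be the types of its first $h+1$ elements. For each selector $s$, form a typed graph by adding to $\mathcal H$ a path
\[v_0\xrightarrow{R_0}v_1\xrightarrow{R_1}\cdots\xrightarrow{R_{h-1}}v_h\xrightarrow{R_h}(s,R_h),\]
where $v_i$ is a new node of type $t_i$. For each role name $R\neq R_i$ with $\exists R\in t_i$, also add an $R$-edge from $v_i$ to $(s_0,R)$. Only an edge leaving $v_h$ depends on $s$, so the truth value of $C$ at $v_0$ is independent of $s$.

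Suppose that $D$ has the same extension as $C$ in all these finitely many graphs, and that $\dep(D)>h$. Write $D=\mathsf Q_0R_0.\cdots\mathsf Q_hR_h.D'$ with $\mathsf Q_i\in\{\forall,\exists\}$. If $R_0,\dots,R_h$ labels no walk in any model of $\ont$, then we may replace $D'$ by $\top$. Otherwise consider the graphs for this sequence. Each $v_i$ has exactly one $R_i$-successor, so $D$ holds at $v_0$ if and only if $D'$ holds at $(s,R_h)$. Hence $D'$ is true at all $(s,R_h)$ or false at all of them. By Lemma~\ref{lem:generic}, applied to $D'$ or to its negation, we may replace $D'$ by $\top$ or $\bot$. So $D$ is equivalent under $\ont$ to a concept of depth at most $h+1$. There are finitely many of these up to equivalence, and Lemma~\ref{lem:tests} applies.

\step{Negative examples for the other two languages.}
Let $\mathcal E$ be the set of concepts built from literals by $\exists,\sqcap,\top,\bot$. Up to equivalence, these are the negations of the concepts in $\lang{\forall,\sqcup,\top,\bot}$. Since we can exchange $E^+$ and $E^-$, it suffices to treat $\mathcal E$ in place of that language. Call a concept \emph{existential} if it is built from literals by $\exists,\sqcap,\sqcup,\top,\bot$.

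Let $C$ be existential, and let $\Phi$ consist of the basic concepts and the subconcepts of $C$. For an element $d$ of a model of $\ont$, let $\Phi(d)$ be the set of members of $\Phi$ that are true at $d$. Let $\mathcal F$ have all these sets as its elements. Put $x$ into $A^{\mathcal F}$ if $A\in x$. Add an $R$-edge from $\Phi(d)$ to $\Phi(e)$ for every $R$-edge $(d,e)$ of every model of $\ont$.

The map $d\mapsto\Phi(d)$ preserves edges and literals, and hence preserves basic and existential concepts. Conversely, a member of $\Phi$ that is true at $x$ in $\mathcal F$ belongs to $x$. This follows by induction, because each edge of $\mathcal F$ comes from an edge of a model. In particular $\mathcal F\models\ont$, and $E^-=\{(\mathcal F,x):C\notin x\}$ consists of negative examples for $C$. If $D$ is existential and $D\sqcap\neg C$ holds at an element $d$ of a model of $\ont$, then $D$ holds in $(\mathcal F,\Phi(d))\in E^-$. So every existential $D$ that is false throughout $E^-$ satisfies $\ont\models D\sqsubseteq C$.

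It remains to enforce $\ont\models C\sqsubseteq D$ by positive examples.

\step{Positive examples for $\lang{\exists,\sqcap,\sqcup,\top,\bot}$.}
Under $\ont$, the concept $C$ is equivalent to a possibly empty disjunction of concepts $C_i\in\lang{\exists,\sqcap,\top}$, each satisfiable in a model of $\ont$. By~\cite[Thm.~4.2]{CKO}, for each $C_i$ there is an example $e_i$ under $\ont$ that satisfies exactly those $D'\in\lang{\exists,\sqcap,\top}$ for which $\ont\models C_i\sqsubseteq D'$. Let $E^+$ consist of the $e_i$. Write $D$ as a disjunction in the same way. If $D$ holds in $e_i$, then so does one of its disjuncts, and hence $\ont\models C_i\sqsubseteq D$.

\step{Positive examples for $\mathcal E$.}
Write $C=L\sqcap\bigsqcap_i\exists R_i.C_i$ with $L$ quantifier-free. For each type $t$, we define a finite set $\mathcal P(C,t)$ of rooted typed graphs by induction on $\dep(C)$. It is empty unless $t$ makes $L$ true and contains every $\exists R_i$. In that case it consists of all graphs obtained as follows. Take a new root of type $t$. For each $i$, choose $t_i\in\mathcal T_{R_i}$ and a member of $\mathcal P(C_i,t_i)$, and add an $R_i$-edge to the root of a fresh copy of this member. Then choose a selector $s$, and for each role name $R$ with $\exists R\in t$ add an $R$-edge to $(s,R)$ in a fresh copy of $\mathcal H$. The root of each such graph satisfies $C$.

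We claim that if an element $d$ of type $t$ in a model of $\ont$ satisfies $C$ and falsifies $D\in\mathcal E$, then $D$ fails at the root of a member of $\mathcal P(C,t)$. Let $d_i$ witness $\exists R_i.C_i$ at $d$, and let $t_i$ be its type. The induction hypothesis, applied with $\bot$ in place of $D$, shows that each $\mathcal P(C_i,t_i)$ is non-empty. So $\mathcal P(C,t)$ is non-empty.

Take a conjunct of $D$ that fails at $d$. If it is quantifier-free, or is $\exists R.D'$ with $\exists R\notin t$, then it fails in every member of $\mathcal P(C,t)$. Otherwise it is $\exists R.D'$, where $d$ has $R$-successors and all of them falsify $D'$. By Lemma~\ref{lem:generic}, we can choose $s$ such that $D'$ fails at $(s,R)$. For each $i$ with $R_i=R$, the induction hypothesis gives a member of $\mathcal P(C_i,t_i)$ that falsifies $D'$. With these choices the root falsifies $\exists R.D'$. This proves the claim, and $E^+=\bigcup_t\mathcal P(C,t)$ is as required.
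\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ontneg}]
For each language we give a concept $C$, and concepts $D_m\not\equiv_{\ont^*}C$ for $m\geq1$, such that $D_m$ and $C$ coincide in all models of $\ont^*$ with at most $m$ elements. Then $C$ has no finite characterisation.

In every model of $\ont^*$, the name $Z$ is empty and every $R$-walk of positive length can be extended. Moreover, $P$ holds at both ends of each $R$-edge and at the head of each $T$-edge. Let $\mathcal J_m$ be the $R$-path $0\to1\to\dots\to m+1$ with an $R$-loop at $m+1$, in which $P$ holds everywhere, $A$ holds at $1,\dots,m$, and $B$ holds at $m+1$. This is a model of $\ont^*$.

For $\lang{\geq}$, take $C=Z$ and $D_m=\atl{(m+1)}T.P$. The concept $D_m$ is satisfiable in a model of $\ont^*$, but only in one with more than $m$ elements.

For $\lang{\exists,-}$, take $C=\exists R.P$ and $D_m=[\exists R.]^m[\exists R^-.]^{m+1}P$. Under $\ont^*$, $D_m$ implies $C$. In a model with at most $m$ elements, an instance of $C$ starts an $R$-walk of length $m$, and this walk repeats an element. Its end thus has incoming $R$-walks of every length, so $D_m$ holds. In $\mathcal J_m$, the element $0$ satisfies $C$ but not $D_m$.

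For $\lang{\forall,-}$, take $C=\forall R.Z$ and $D_m=[\forall R.]^m[\forall R^-.]^{m+1}Z$. Under $\ont^*$, these are the negations of the previous two concepts.

For $\lang{\forall,\sqcap}$, take $C=\forall R.Z$ and
\[D_m=\bigsqcap_{i=1}^m[\forall R.]^iA\ \sqcap\ [\forall R.]^{m+1}B.\]
Both hold at elements without an $R$-successor. Suppose that $d$ has an $R$-successor in a model with at most $m$ elements, and take an $R$-walk $d,d_1,\dots,d_{m+1}$. Two of $d_1,\dots,d_{m+1}$ coincide, so $d_{m+1}$ is also reachable from $d$ in $i$ steps for some $1\leq i\leq m$. Since $A$ and $B$ are disjoint, $D_m$ fails at $d$, as does $C$. In $\mathcal J_m$, the element $0$ satisfies $D_m$ but not $C$.

For $\lang{\forall,\exists,\sqcup}$, take $C=\forall T.P$, which holds everywhere, and $D_m=[\forall T.]^mZ\sqcup[\exists T.]^{m+1}P$. The concept $D_m$ fails exactly where the longest outgoing $T$-walk has length $m$. This happens at the start of a $T$-path with $m$ edges, and it requires more than $m$ elements.
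\end{proof}

\section{Proofs of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The language $\lang{\Ob_1}$ has finitely many concepts over $\Sigma$ up to equivalence, so Lemma~\ref{lem:tests} applies. Theorem~\ref{thm:known} covers $\Ob_2$, $\Ob_4$ and $\Ob_5$. The set $\Ob_3$ is dual to $\Ob_2$, and $\Ob_6$ is dual to a subset of $\Ob_5$. Theorems~\ref{thm:upper} and~\ref{thm:unary} cover $\Ob_7$ and $\Ob_8$. Theorem~\ref{thm:ontpos} with the empty ontology covers $\Ob_9$.

Conversely, suppose that $\lang{\Ob}$ admits finite characterisations. By Theorem~\ref{thm:known}, Proposition~\ref{prop:bot} and duality, it cannot express all constructors of any of the sets
\begin{gather*}
\{\geq,\sqcup\},\qquad\{\geq,\bot\},\qquad\{\forall,\exists,\sqcap,\bot\},\qquad\{\forall,\exists,\sqcup,\top\},\\
\{\forall,\exists,-,o\}\quad\text{for }o\in\{\sqcap,\sqcup,\top,\bot\}.
\end{gather*}
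We may assume that $\exists\in\Ob$ whenever ${\geq}\in\Ob$. If $\Ob$ contains neither $\forall$ nor $\exists$, then $\Ob\subseteq\Ob_1$. So assume that it contains at least one of them.

Suppose that $\neg\in\Ob$. Then both quantifiers are expressible. Either of $\sqcap$ and $\sqcup$ would make both $\sqcap$ and $\bot$ expressible, so neither is in $\Ob$. If $\Ob$ contains $\top$ or $\bot$, then $\geq$ and $-$ are excluded, and $\Ob\subseteq\Ob_9$. Otherwise $\Ob\subseteq\Ob_8$.

Now let $\neg\notin\Ob$. If $\exists\notin\Ob$, then $\Ob\subseteq\Ob_3$. If $\forall\notin\Ob$, then $\Ob\subseteq\Ob_2$ when ${\geq}\notin\Ob$, and $\Ob\subseteq\Ob_7$ when ${\geq}\in\Ob$. Finally, let $\forall,\exists\in\Ob$. If $-\in\Ob$, then $\Ob\subseteq\Ob_8$. If $-\notin\Ob$ and ${\geq}\in\Ob$, then $\Ob\subseteq\Ob_5$. In the remaining case, $\Ob$ omits $-$, $\geq$, one of $\sqcap,\bot$, and one of $\sqcup,\top$. It is then contained in $\Ob_4$, $\Ob_5$, $\Ob_6$ or $\Ob_9$.
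\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
A characterisation of $C$ with respect to a language is also one with respect to every sublanguage that contains $C$. The first item therefore follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, and the second from Theorem~\ref{thm:noinv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemma~\ref{lem:tests} covers $\Ob_1$, and Theorem~\ref{thm:ontpos} covers the other three sets. Conversely, suppose that $\lang{\Ob}$ admits finite characterisations under $\ont^*$ and that $\Ob\not\subseteq\Ob_1$. We apply Theorem~\ref{thm:ontneg} throughout. We have ${\geq}\notin\Ob$, so $\Ob$ contains $\forall$ or $\exists$, and hence $-\notin\Ob$.

If $\neg\in\Ob$, then either of $\sqcap$ and $\sqcup$ would make $\lang{\forall,\sqcap}$ expressible, so $\Ob\subseteq\Ob_9$. If $\neg,\forall\notin\Ob$, then $\Ob\subseteq\{\exists,\sqcap,\sqcup,\top,\bot\}$. If $\neg\notin\Ob$ and $\forall\in\Ob$, then $\Ob$ omits $\sqcap$ and one of $\exists,\sqcup$. It is then contained in $\{\forall,\sqcup,\top,\bot\}$ or in $\Ob_9$.
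\end{proof}

\end{document}
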